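# IDENTIFIABILITY WITH NON-GAUSSIAN MIXTURE PRIORS: HOW MANY FACTORS CAN A HIDDEN LABEL CONCEAL?

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Gaussian mixture priors can make latent factors identifiable without labels. We ask how far this extends when the factors are independent given a hidden class but need not be Gaussian. We consider continuous, injective, piecewise affine decoders with analytic priors, and injective affine decoders with arbitrary prior densities. Suppose two such models, with the same latent dimension and at most $K\ge2$ classes each, generate the same data. Among the factors that are non-Gaussian in every class, at most $6K-6$ can fail to be recovered, whatever the dimension. A lattice construction conceals $2K$ such factors, so the bound is tight up to a factor of three. More generally, all but $O(K\log K)$ of the unrecovered factors are Gaussian in every class. For any number of classes, an unrecovered factor has Gaussian decay in both its tails and its characteristic function. The upper bounds need no variability or genericity assumption.

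## 1 INTRODUCTION

A representation is *identifiable* when the data distribution determines it up to simple transformations. Independent Component Analysis (ICA) obtains identifiability from independence and non-Gaussianity (Comon, 1994). Non-linear ICA obtains it from variation across observed environments (Hyvärinen et al., 2019). Mixture priors lie between the two: the factors are independent within each environment, but the environment is hidden.

Kori et al. use such priors in CLIMB, a model whose latent space is split into $n$ causal noise variables and a large block of nuisance variables. Their Theorem 1 concerns Gaussian mixtures with $n+1$ sufficiently different components. Their Remark 3 proposes an extension to analytic mixtures, using the $2n+1$ component variability condition from the labelled setting.

We show that this extension fails as stated, and we prove guarantees that replace it. The difficulty is that one distribution can split into product components in two different coordinate systems, so the two models need not agree on the label. The number of classes then limits how many non-Gaussian factors can be lost. Table 1 compares the settings.

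Table 1: Conditions for recovering factors up to permutation and scaling.

| WORK | LABEL | FACTORS GIVEN THE LABEL | CONDITION |
|---|---|---|---|
| Comon (1994) | None | Arbitrary | At most one Gaussian |
| Hyvärinen et al. (2019) | Observed | Smooth | Variability, $2n+1$ labels |
| Kivva et al. (2022) | Hidden | Gaussian | Distinct variance ratios |
| Kori et al., Theorem 1 | Hidden | Gaussian | Variability, $n+1$ classes |
| This work | Hidden | Analytic; any density if the decoder is affine | No Gaussian decay, or non-Gaussianity with $O(K)$ exceptions |

Under the assumptions of Section 3, our contributions are: (i) *Structure of the Ambiguity*: two equivalent models differ by an orthogonal map, up to scaling and translation, and this map only mixes factors with Gaussian decay; (ii) *Dimension-free Bounds*: if both models have at most $K$ classes, it mixes $O(K)$ of the non-Gaussian factors of any given class; and (iii) *Lower Bound*: for every $K\ge2$ it can mix $2K$ factors that are non-Gaussian in every class.

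## 2 RELATED WORKS

**Identifiable Mixture Priors.** Kivva et al. (2022) reduce piecewise affine ambiguities to affine ones by analytic continuation, and our Lemma 1 follows their argument. They then remove the affine ambiguity using Gaussian covariances. Later work admits degenerate Gaussian components (Xu et al., 2026) and discontinuous or non-injective decoders (Wu, 2026). We address the remaining affine ambiguity when the components are not Gaussian.

**Beyond Independent Sources.** The Darmois–Skitovich theorem (Darmois, 1953; Skitovich, 1953) covers one class on each side. Allman et al. (2009) identify nonparametric product mixtures when the axes are known. Ribot et al. (2025) identify the axes of pairwise mean independent sources with sufficiently general cumulants. Our classes may have different means, and our bounds hold without genericity.

**Origins of the Techniques.** The use of entire transforms is classical (Kagan et al., 1973), and our tail recursion is in the spirit of Fernique (1970). Restricting a sum of products to zeros of its factors comes from rank bounds for depth-three identities (Dvir & Shpilka, 2007). The general bound there is quadratic in the number of terms (Saxena & Seshadhri, 2013). Lemma 3 extends the observation that a hypergraph is two-colourable if no two edges meet in exactly one point (Lovász, 1979). Lemma 4 is an analogue, on affine subspaces, of a bound for dependent product tensors (Lovitz & Petrov, 2023). Theta functions are known to solve related addition equations (Bonk, 1994), and the case $K=2$, $n=4$ of our construction is a form of Jacobi's quartic theta identity.

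## 3 FORMALISM

### 3.1 Generative model

A *$K$-class model* generates $\mathbf x=\psi(\mathbf w)$, where $\mathbf w\in\mathbb R^N$ has density

$$p(\mathbf w)=\sum_{k=1}^K\pi_k\prod_{i=1}^Np_{ki}(w_i),\qquad \pi_k>0.\tag{1}$$

In CLIMB, $\mathbf w=(\mathbf u,\mathbf z)$ collects the causal noise and the nuisance variables. A class is a pair of their mixture labels, and $\psi$ composes the causal flow with the mixing function. We compare the model with an $L$-class model $(\hat\psi,\hat p)$ on $\mathbb R^N$ that gives the same law of $\mathbf x$.

**Assumption 1.** (Decoder and prior type) Both decoders are injective. Either both are affine, or both are continuous and piecewise affine with finitely many polyhedral pieces and $p,\hat p$ are real analytic.

**Lemma 1.** *Under Assumption 1, $\hat{\mathbf w}:=\hat\psi^{-1}(\psi(\mathbf w))=H\mathbf w+\mathbf b$ for an invertible matrix $H$.*

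### 3.2 Recovered and mixed factors

**Definition 1.** (Mixed factor) The factor $w_i$ is *recovered* if column $i$ of $H$ has a single nonzero entry, and that entry is the only nonzero one in its row. Otherwise $w_i$ is *mixed*.

**Definition 2.** (Gaussian decay) A variable $w$ has *Gaussian decay* if there are $C,\varepsilon>0$ such that, for all $t\ge0$,

$$\mathbb P(|w|>t)\le Ce^{-\varepsilon t^2}\quad\text{and}\quad|\mathbb Ee^{\mathrm itw}|\le Ce^{-\varepsilon t^2}.$$

## 4 THEORETICAL ANALYSIS

We first restrict which factors can be mixed, and then count them. Full proofs are in Appendix B.

**Theorem 1.** *(Structure of the ambiguity) Under Assumption 1, for any finite $K$ and $L$, we have $H=\hat DOD$ with $O$ orthogonal and $D,\hat D$ diagonal. Every mixed factor has Gaussian decay.*

**Remark 1.** A factor that is logistic or Student in just one class is therefore recovered. Consider two CLIMB models satisfying Assumption 1, with equal block dimensions and diagonal Gaussian mixtures for $\mathbf z$ and $\hat{\mathbf z}$. If no $u_i$ has Gaussian decay, each is recovered, and its image cannot be a coordinate of $\hat{\mathbf z}$. Thus $\mathbf u$ is identifiable up to permutation, scaling and translation, for any number of components.

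*Proof Sketch.* (i) Conditioning excludes triangular mixing. (ii) One large mixed factor forces several factors of the other model to be large together, which gives a recursion for the tails. (iii) Hadamard's inequality shows that the recursion forces Gaussian decay. (iv) If that inequality is strict, the decay violates Hardy's uncertainty principle. □

**Theorem 2.** *(Number of mixed factors) Under Assumption 1:*

*(a) At most $4(K-1)+2(L-1)$ mixed factors are non-Gaussian in every class.*

*(b) For any set of $s\ge1$ classes, at most $96\max\{L,\lceil K\log_2(s+1)\rceil\}$ mixed factors are non-Gaussian in at least one of these classes.*

**Remark 2.** Neither bound depends on $N$, and non-Gaussianity is required only in the first model. For $K=L=1$, part (a) is the classical ICA statement. For $L\le K$, part (b) gives $96K$ for one class and $O(K\log K)$ for all classes together.

*Proof Sketch.* (i) By Theorem 1, the moment generating function of a mixed factor is entire, and it has a complex zero in each non-Gaussian class. (ii) We split the second model's coordinates into two groups, so that the second group enters through only $L-1$ parameters, up to scale. (iii) We show that these parameters determine the positions of many independently moving zero hyperplanes. □

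## 5 LOWER BOUND

The linear dependence on $K$ cannot be improved, even with linear decoders.

**Theorem 3.** *(Concealing $2K$ factors) For every $K\ge2$ and $2\le n\le2K$ there are a $K$-class prior for $\mathbf u\in\mathbb R^n$ and an invertible matrix $H$ such that:*

*(a) every $p_{ki}$ is positive, analytic and non-Gaussian;*

*(b) $H\mathbf u$ has the same law as $\mathbf u$, and $H$ mixes all $n$ factors.*

*For $K=2n+1$ the prior can also be chosen to satisfy sufficient variability at almost every $\mathbf u$. That is, the $2n$ vectors $V_k-V_1$, $k\ge2$, are linearly independent, where $V_k=\big((\log p_{ki})'(u_i),(\log p_{ki})''(u_i)\big)_{i\le n}$.*

The decoders $\psi$ and $\psi\circ H^{-1}$ thus generate the same data. Any independent nuisance block can be appended.

*Proof Sketch.* For $n=2K$, the lattice $\mathbb Z^n+\mathbb Z\,\mathbf 1/K$ is a union of $K$ product grids. It is invariant under the reflection $\mathrm{Id}-\mathbf 1\mathbf 1^\top/K$. We put Gaussian weights on the lattice and add Gaussian noise. □

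**Remark 3.** If Gaussian factors are allowed, even variability at *every* point is insufficient. Let $H$ be an orthogonal reflection that mixes all factors, and let $0<\varepsilon<1/(3n)$. Give weight $\varepsilon$ to each $\mathcal N(He_i,\mathrm{Id})$, weight $2\varepsilon$ to each product law $\frac12\mathcal N(0,\mathrm{Id})+\frac12\mathcal N(e_i,\mathrm{Id})$, and the rest to $\mathcal N(0,\mathrm{Id})$. This $(2n+1)$-class prior is $H$-invariant. Relative to the last class, its variability matrix is block triangular. The diagonal blocks are $H$ and a positive diagonal matrix.

## 6 DISCUSSION

**Relation to sufficient variability.** Variability arguments compare the two models one class at a time, so they require the classes to match. Linear independence of Gaussian densities supplies this matching for Gaussian mixtures. Theorem 3 shows that analyticity does not supply it. Theorems 1 and 2 recover factors without assuming it.

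**Limitations:** (i) For $K=L\ge2$, the optimal bound in Theorem 2(a) lies between $2K$ and $6K-6$, and we do not determine it exactly; (ii) we do not know whether the logarithm in Theorem 2(b) is needed; (iii) the results concern exact distributions and do not cover spline flows; and (iv) we recover exogenous factors and make no claim about the causal graph.

In conclusion, under Assumption 1, hidden labels with $K\ge2$ values conceal in the worst case $\Theta(K)$ of the non-Gaussian factors of a class, however large the latent space is.

## REFERENCES

E. Allman, C. Matias, and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

M. Bonk. The addition theorem of Weierstraß's sigma function. *Mathematische Annalen*, 1994.

P. Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.

G. Darmois. Analyse générale des liaisons stochastiques. *Revue de l'Institut International de Statistique*, 1953.

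Z. Dvir and A. Shpilka. Locally decodable codes with two queries and polynomial identity testing for depth 3 circuits. *SIAM Journal on Computing*, 2007.

X. Fernique. Intégrabilité des vecteurs gaussiens. *C. R. Acad. Sci. Paris*, 1970.

G. H. Hardy. A theorem concerning Fourier transforms. *Journal of the London Mathematical Society*, 1933.

A. Hyvärinen, H. Sasaki, and R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.

A. Kagan, Yu. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.

A. Kori, C. Balsells-Rodas, B. Glocker, Y. Li, and F. Locatello. Causal representation learning and inference via mixture-based priors.

L. Lovász. *Combinatorial Problems and Exercises*. North-Holland, 1979.

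B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma*, 2023.

Á. Ribot, A. Seigal, and P. Zwiernik. Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525, 2025.

N. Saxena and C. Seshadhri. From Sylvester–Gallai configurations to rank bounds. *Journal of the ACM*, 2013.

V. P. Skitovich. On a property of the normal distribution. *Doklady Akademii Nauk SSSR*, 1953.

P. Wu. Beyond ICA: identifiability by symmetry breaking. arXiv:2607.23182, 2026.

D. Xu, S. Lachapelle, and S. Magliacane. Identifiability of potentially degenerate Gaussian mixture models with piecewise affine mixing. *AISTATS*, 2026.

## A NOTATIONS AND STANDARD FACTS

We write $[N]=\{1,\dots,N\}$, and $\mathbb R^I$ or $\mathbb C^I$ for the vectors supported on $I$. Hats refer to the second model. After Lemma 1 we translate so that $\mathbf b=0$, and put $G=H^{-1}$. The constant $C$ may change between occurrences.

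- **F1** (Hardy, 1933). If $|f(t)|\le Ce^{-at^2}$ and $|\int f(t)e^{\mathrm i\xi t}dt|\le Ce^{-b\xi^2}$ with $a,b>0$ and $ab>1/4$, then $f=0$.
- **F2.** A density with sub-Gaussian tails has an entire moment generating function of order at most two. By Hadamard's factorisation theorem, this function has a complex zero unless the density is Gaussian.
- **F3.** A nonzero entire function vanishes identically on at most countably many members of a family of parallel hyperplanes. To see this, restrict it to a transversal line on which it is nonzero.
- **F4.** Let $\Psi(a,b)=\sum_{l=1}^L\alpha_l(a)\beta_l(b)\not\equiv0$, with entire factors. Every dense open set of values of $b$ contains a connected complex submanifold of codimension at most $L-1$ on which the functions $\Psi(\cdot,b)$ are nonzero and proportional. This is the constant rank theorem for $b\mapsto[\beta_1(b):\dots:\beta_L(b)]$ near a generic point.

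## B PROOFS

### B.1 Lemma 1

*Proof.* The image of each decoder is closed. In the analytic case it is the support of $\mathbf x$, and in the affine case it is the affine hull of that support. So the two images agree, which settles the affine case.

In the analytic case, $h=\hat\psi^{-1}\circ\psi$ is a continuous piecewise affine bijection. Each full-dimensional piece $h_1$ satisfies $p=|\det h_1|\,\hat p\circ h_1$ on an open set, hence everywhere.

Let $h_1,h_2$ be pieces that share a facet. Then $g=h_1^{-1}h_2$ preserves the law of $\mathbf w$ and fixes a hyperplane $\{\ell=0\}$ pointwise. Write $g(w)=w+\ell(w)v$, so that $\ell\circ g=\gamma\ell$ for a scalar $\gamma$. Injectivity of $h$ gives $\gamma>0$, and we may assume $\gamma\ge1$ by inverting $g$. Now

$$g^m(w)=w+(1+\gamma+\dots+\gamma^{m-1})\ell(w)v.$$

If $v\neq0$, almost every orbit tends to infinity, which is impossible for an invariant probability measure. So adjacent pieces coincide and $h$ is affine. □

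### B.2 Theorem 1

**Lemma 2.** *Let $(c_{ab})$ be an irreducible nonnegative matrix with at least two positive entries per row. Suppose $(c_{ab}^2)$ has spectral radius $\rho\ge1$. Let $T_a:\mathbb R\to[0,1]$ be nonincreasing functions that tend to zero and satisfy*

$$T_a(t)\le C\prod_{b:\,c_{ab}>0}T_b(c_{ab}t-C),\qquad t\ge0.\tag{2}$$

*Then every $\kappa_a:=\liminf_{t\to\infty}-t^{-2}\log T_a(t)$ is positive. If $\rho>1$, every $\kappa_a$ is infinite.*

*Proof.* Choose a positive Perron vector with $\sum_bc_{ab}^2\lambda_b=\rho\lambda_a$, and set $d_{ab}=c_{ab}\sqrt{\lambda_b/(\rho\lambda_a)}$. Then $\sum_bd_{ab}^2=1$, so the positive $d_{ab}$ lie in some interval $[\delta,\gamma]\subset(0,1)$. The sums below run over these entries.

Put $\theta_a(t)=-\log T_a(t/\sqrt{\lambda_a})$. Since $\rho\ge1$, monotonicity and (2) give $\theta_a(t)\ge\sum_b\theta_b(d_{ab}t-C_0)-C_0$ for some $C_0>0$. Let $t_0=C_0/(1-\gamma)$ and $\tilde\theta_a(t)=\theta_a(t-t_0)-C_0$. As each sum has at least two terms,

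$$\tilde\theta_a(t)\ge\sum_b\tilde\theta_b(d_{ab}t),\qquad t\ge t_0.$$

Choose $t_1\ge t_0$ such that all $\tilde\theta_a\ge1$ on $[\delta t_1,\infty)$. The bound $\tilde\theta_a(t)\ge(t/t_1)^2$ holds on $[\delta t_1,t_1]$. By induction it holds on $[\delta t_1,\gamma^{-m}t_1]$ for all $m$. Hence $\kappa_a>0$.

Equation (2) also gives $\kappa_a\ge\sum_bc_{ab}^2\kappa_b$. If all $\kappa_a$ are finite, this forces $\rho\le1$. If one is infinite, irreducibility makes all of them infinite. □

*Proof of Theorem 1.* **1. Excluding triangular mixing.**

We claim that if $|I|=|J|$ and $H_{J,I^c}=0$, then $H_{J^c,I}=0$.

Suppose $H_{j,I}\ne0$ for some $j\notin J$. Then $\tau=H_{j,I}\mathbf w_I$ has a density. Conditioning on $\mathbf w_I$ is the same as conditioning on $\hat{\mathbf w}_J$, so

$$\mathbb E[e^{\mathrm i\xi\hat w_j}\mid\hat{\mathbf w}_J]=e^{\mathrm i\xi\tau}\,\mathbb E[e^{\mathrm i\xi H_{j,I^c}\mathbf w_{I^c}}\mid\mathbf w_I].$$

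By (1), both conditional characteristic functions lie in the span of $r=K+L$ fixed functions of $\xi$. Uncountably many values of $\tau$ occur. We can therefore choose rationally independent $\tau_1,\dots,\tau_r$ and characteristic functions $a_m,b_m$ in this span with $a_m=e^{\mathrm i\xi\tau_m}b_m$.

For integers $0\le d_m\le d$, consider

$$\prod_ma_m^{d_m}b_m^{d-d_m}=e^{\mathrm i\xi\sum_md_m\tau_m}\prod_mb_m^d.$$

These $(d+1)^r$ functions are linearly independent near $\xi=0$. They are also homogeneous polynomials of degree $rd$ in $r$ fixed functions, and such polynomials span a space of dimension $O(d^{r-1})$. Large $d$ gives a contradiction.

The claim also applies to the complements of $I$ and $J$, and to $G$.

**2. Reduction to one block.**

Define a weighted directed graph on the $2N$ factors by $c_{i\hat\jmath}=|H_{ji}|$ and $c_{\hat\jmath i}=|G_{ij}|$. If no edge leaves a set $I\cup\hat J$, then $H\mathbb R^I=\mathbb R^J$, and by Step 1 no edge enters it. So $H$ is block diagonal along the strongly connected components.

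Blocks of size one are the recovered factors. In a larger block, Step 1 shows that every row and column of $H$ and $G$ has at least two nonzero entries. Marginals of (1) have the same form, so we may assume that $H$ is one such block.

Let $\rho$ and $(\lambda,\hat\lambda)$ be the Perron value and vector of $(c_{ab}^2)$. Multiply each $w_i$ by $\lambda_i^{1/2}$ and each $\hat w_j$ by $\hat\lambda_j^{1/2}$. Every column of $H$ and $G$ now has squared norm $\rho$. Hadamard's inequality gives

$$1=|\det H|\,|\det G|\le\rho^N.$$

Thus $\rho\ge1$, and $H$ is orthogonal if $\rho=1$.

**3. Decay of the tails.**

Let $T_i(t)=\max_k\mathbb P(|w_i|>t\mid k)$, and define $T_{\hat\jmath}$ likewise. Choose $R$ such that every $p_{ki}$ gives mass at least $1/2$ to $[-R,R]$.

Consider the event that $|w_i|>t$ while all other factors lie in $[-R,R]$. Its probability is at least $2^{1-N}(\min_k\pi_k)T_i(t)$. On this event, $|\hat w_j|>|H_{ji}|t-C$ for every $j$. Conditional independence in the second model gives (2) for $T_i$, and symmetry gives it for $T_{\hat\jmath}$. By Lemma 2, the tails are sub-Gaussian.

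**4. Decay of the characteristic functions.**

Let $\varphi$ be the characteristic function of $\mathbf w$. Let $\mathcal V_i$ be the span of its slices in the $i$-th variable, obtained by fixing the other variables. By (1), $\mathcal V_i$ has finite dimension and its elements vanish at infinity.

Choose a basis consisting of slices. Let $\Phi_i(t)\le1$ be the supremum of their moduli on $\{|\xi_i|\ge t\}$. Interpolating in one variable at a time shows that $\varphi\in\mathcal V_1\otimes\dots\otimes\mathcal V_N$. Hence $|\varphi(\xi)|\le C\prod_i\Phi_i(|\xi_i|)$, and similarly for $\hat\varphi$.

Apply $\varphi(\xi)=\hat\varphi(G^\top\xi)$ to the basis slices. This gives $\Phi_i(t)\le C\prod_j\Phi_{\hat\jmath}(|G_{ij}|t-C)$. Together with the symmetric bound, this is (2) for the transpose of $(c_{ab})$. The marginal characteristic function is a slice, so Lemma 2 gives $|\mathbb Ee^{\mathrm itw_i}|\le Ce^{-\varepsilon t^2}$.

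**5. Orthogonality.**

Suppose $\rho>1$. By Step 3 and Lemma 2, $\mathbb P(|w_i|>t)=O(e^{-at^2})$ for every $a$. Add independent $\mathcal N(0,\sigma^2)$ noise to $w_i$. Splitting on $|w_i|\le|t|/2$ shows that the resulting density is $O(e^{-t^2/(8\sigma^2)})$. Its Fourier transform is $O(e^{-\varepsilon\xi^2})$. For small $\sigma$ this contradicts F1, so $\rho=1$. □

### B.3 Theorem 2

We use two lemmas. The first finds a suitable split of the coordinates.

**Lemma 3.** *Let $h_1,\dots,h_N$ be an orthonormal basis of $\mathbb R^N$ in which each vector has at least two nonzero entries. Let $I,M\subseteq[N]$ be disjoint, with $\nu=|I|$ and $U=\operatorname{span}\{h_i:i\in I\}$. There are a partition $[N]=A\sqcup B$ and a set $Q\subseteq M$ with $|Q|\ge(|M|-3\nu)/2$ such that the forms $\langle h_i,\cdot\rangle$, $i\in Q$, are each nonzero on $E_A=\mathbb R^A\cap U^\perp$ and are linearly independent on $E_B=\mathbb R^B\cap U^\perp$.*

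*Proof.* Choose a set $P$ of $\nu$ coordinates such that $U$ projects bijectively onto $\mathbb R^P$. For $i\in M$, choose $u_i\in U$ such that $v_i=h_i+u_i$ vanishes on $P$. The $v_i$ are linearly independent, and

$$\langle v_i,v_{i'}\rangle=\delta_{ii'}+\langle u_i,u_{i'}\rangle.$$

Let $R\subseteq P^c$ be a minimal set that meets the support of every $v_i$. By minimality, each $j\in R$ has an index $i(j)$ with $\operatorname{supp}v_{i(j)}\cap R=\{j\}$. Put $Z=\{i\in M:\operatorname{supp}v_i\subseteq R\}$. The matrix

$$\big(\langle v_i,v_{i(j)}\rangle\big)_{i\in Z,\,j\in R}=\big(v_i(j)\,v_{i(j)}(j)\big)_{i\in Z,\,j\in R}$$

has rank $|Z|$.

Replacing its entries by $\langle u_i,u_{i(j)}\rangle$ changes only rows of the form $i=i(j)$. For such a row, $v_i$ has support $\{j\}$, and the single nonzero entry $\|v_i\|^2$ becomes $\|u_i\|^2$. This is still nonzero, because $h_i$ has larger support than $v_i$. The rank is therefore unchanged, and $|Z|\le\dim U=\nu$.

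For $i\in M\setminus Z$, the support of $v_i$ meets both $R$ and $P^c\setminus R$. On one of these two sets, which we call $B$, these vectors have rank at least $(|M|-\nu)/2$. Since $E_B$ has codimension at most $\nu$ in $\mathbb R^B$, their rank on $E_B$ is at least $(|M|-3\nu)/2$. Let $Q$ index a maximal subfamily that is independent on $E_B$, and put $A=B^c$.

For $i\in Q$, choose $j\in\operatorname{supp}v_i\setminus B$. Some vector in $e_j+\mathbb R^P$ lies in $E_A$, and its inner product with $v_i$ is $v_i(j)\ne0$. Finally, $v_i$ and $h_i$ define the same form on $U^\perp$. □

The second lemma separates products according to their zeros.

**Lemma 4.** *Let $S\subseteq\mathbb C^N$ be an affine subspace of codimension $\mu$. Let $P_k(\xi)=\prod_if_{ki}(\xi_i)$, $k\in[r]$, have entire factors, with $P_k\not\equiv0$ on $S$. There is a set $X\subseteq[N]$ with $|X|\le2\mu+r-1$ and the following property. Group $k$ with $k'$ when $f_{ki}$ and $f_{k'i}$ have the same zero set for every $i\notin X$. Then every linear relation among the $P_k|_S$ holds separately within each group.*

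*Proof.* Let $S_0$ be the direction space of $S$, and put $S_I=S_0\cap\mathbb C^I$. For $q\in S$, let $\mathcal R_I(q)$ be the space of linear relations among the $P_k$ on $q+S_I$. Its minimal dimension $d(I)$ is attained on a dense open set of $q$, since evaluation determinants are entire in $q$.

Start with a set $I$ of $\mu$ indices whose complement gives coordinates on $S$. Add one index at a time, as long as some index lowers $d(I)$. Initially $d(I)\le r-1$, so we end with $|I|\le\mu+r-1$.

On a dense open set $\Omega\subseteq S$ we then have $\mathcal R_I(q)=\mathcal R_{I\cup\{i\}}(q)$ for all $i$. The right side is invariant under translation by $S_{I\cup\{i\}}$, and these subspaces span $S_0$. So $\mathcal R_I(q)$ is locally constant on $\Omega$. By analytic continuation, it equals the space $\mathcal R$ of relations on all of $S$.

Let $X$ consist of the indices $i$ for which $\xi_i|_{S_0}$ lies in the span of the forms $\xi_j|_{S_0}$, $j\in I$. Then $|X|\le|I|+\mu$. Fix $i\notin X$, and choose $v\in S_0$ with $v_I=0$ and $v_i=1$. For $e\in S_I$, the supports of $e$ and $v$ are disjoint, so

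$$P_k(q+tv+e)\,P_k(q)=P_k(q+tv)\,P_k(q+e).$$

Let $c\in\mathcal R$ be nonzero with minimal support, and take $q\in\Omega$ with all $P_k(q)\ne0$. The identity shows that $\big(c_kP_k(q+tv)/P_k(q)\big)_k$ lies in $\mathcal R_I(q)=\mathcal R$. By minimality it is a multiple of $c$. For $k,k'$ in the support of $c$, continuity gives

$$P_k(q+tv)P_{k'}(q)=P_{k'}(q+tv)P_k(q)\qquad(q\in S,\ t\in\mathbb C).\tag{3}$$

Suppose $f_{ki}(z)=0\ne f_{k'i}(z)$. No other coordinate is a nonzero multiple of $\xi_i$ on $S_0$, because $i\notin X$ and the coordinates outside $I$ are independent there. So $P_{k'}$ is generically nonzero on $S\cap\{\xi_i=z\}$, while $P_k$ vanishes there. Equation (3) then forces $P_k\equiv0$ on $S$, a contradiction.

Thus each relation of minimal support lies within one group. Such relations span $\mathcal R$. □

*Proof of Theorem 2.* **1. Entire transforms.**

Discard the recovered factors, and rescale so that $H$ is orthogonal, with columns $h_i$. Let $f_{ki}$ and $\hat f_{lj}$ be the moment generating functions of the factors within each class. They are entire by Theorem 1, applied in both directions. We have

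$$F(\xi):=\sum_{k=1}^K\pi_k\prod_if_{ki}(\xi_i)=\sum_{l=1}^L\hat\pi_l\prod_j\hat f_{lj}(\eta_j),\qquad\eta=H\xi.\tag{4}$$

We regard $\xi$ and $\eta$ as two coordinate systems on one space, with $\xi_i=h_i^\top\eta$. The sets $A$ and $B$ below always index $\eta$-coordinates. Write $P_k=\prod_if_{ki}(\xi_i)$.

**2. Part (a).**

Let $M$ be the set of factors that are non-Gaussian in every class. Start with $I=\emptyset$ and $S=\mathbb C^N$, and repeat the following step. Choose $k$ with $P_k\not\equiv0$ on $S$. By F2, choose a zero $z_i$ of $f_{ki}$ for each $i\in M\setminus I$. If $F\not\equiv0$ on some $S\cap\{\xi_i=z_i\}$, replace $S$ by that subspace and add $i$ to $I$. Otherwise stop.

Each replacement removes a class and keeps $F|_S$ nonzero. So we stop with $\nu=|I|\le K-1$. At that point $F$ vanishes on $S\cap\{\xi_i=z_i\}$ for every $i\in M\setminus I$.

Apply Lemma 3 to $I$ and $M\setminus I$, obtaining $|Q|\ge(|M|-4\nu)/2$. Fix $q\in S$ with $F(q)\ne0$, and complexify $E_A$ and $E_B$. Both are parallel to $S$. By (4), the function $\Psi(a,b)=F(q+a+b)$ on $E_A\times E_B$ has the form required in F4. Let $\mathcal F\ni b_0$ be the resulting submanifold.

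For $b\in\mathcal F$ and $i\in Q$, the fixed nonzero function $\Psi(\cdot,b_0)$ vanishes on the hyperplane

$$\{a\in E_A:\ \xi_i(a)=z_i-\xi_i(q)-\xi_i(b)\}.$$

By F3, $\xi_i$ takes countably many values on $\mathcal F$, so it is constant there. These forms are independent on $E_B$, hence $|Q|\le L-1$. This gives $|M|\le4(K-1)+2(L-1)$.

**3. Part (b): exceptional sets.**

Let $\Sigma$ be the given set of classes, and put $t=\max\{L,\lceil K\log_2(s+1)\rceil\}$, so that $t\ge K$. Suppose more than $96t$ factors are non-Gaussian in some class of $\Sigma$. Lemma 3 with $I=\emptyset$ gives a partition $A_0\sqcup B_0$ and a set $Q$ of more than $48t$ such factors.

A *configuration* is a family of disjoint subsets of $[K]$, each of which meets $\Sigma$. Labelling each subset by its least element of $\Sigma$ shows that there are at most $(s+1)^K\le2^t$ configurations. A subset $\Gamma\subseteq[K]$ *protects* $i$ if the functions $f_{ki}$, $k\in\Gamma$, have a common zero. The *exceptional set* of a configuration consists of the $i\in Q$ that none of its subsets protects.

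*Claim. For each $Y\subseteq Q$ with $|Y|=2t$, some exceptional set of size at most $6t$ contains at least $t$ elements of $Y$.*

**4. Proof of the claim.**

Choose $B\subseteq B_0$ with $|B|=2t$ such that the forms $\xi_i$, $i\in Y$, are independent on $\mathbb C^B$. Write $S(b)=\{\eta_B=b\}$. Each of these forms is nonconstant on $S(b)$, since $A_0\subseteq B^c$.

For nonempty $\Gamma\subseteq[K]$, put $F_\Gamma=\sum_{k\in\Gamma}\pi_kP_k$. Since $F_\Gamma(0)>0$, there is a dense open set of $b\in\mathbb C^B$ for which no $F_\Gamma$ vanishes identically on $S(b)$. Apply F4 to (4) inside this set. We obtain a submanifold $\mathcal F\ni b_0$, and we put $S=S(b_0)$.

For $i\in Y$, let $\mathcal D_i$ be the set of differences $z-z'$, where $z$ is a zero of some $f_{ki}$ and some $F_\Gamma$ vanishes on $S\cap\{\xi_i=z'\}$. It is countable by F3.

At most $L-1$ of the forms $\xi_i$, $i\in Y$, are constant on $\mathcal F$. The remaining indices form a set $Y'$ with $|Y'|\ge t$. Level sets of their forms have measure zero in $\mathcal F$. We can therefore choose $b\in\mathcal F$ such that $\delta=b-b_0$ satisfies $\xi_i(\delta)\notin\mathcal D_i$ for all $i\in Y'$.

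By the choice of $\mathcal F$, we have $F(\cdot+\delta)=\lambda F$ on $S$ for some $\lambda\ne0$. This is a linear relation among $2K$ products, none of which vanishes identically on $S$. Lemma 4 gives a set $X$ with $|X|\le4t+2K-1\le6t$. Group the classes by their zero sets outside $X$. For each group $\Gamma$, the lemma gives

$$F_\Gamma(\cdot+\delta)=\lambda F_{\Gamma'}\quad\text{on }S\tag{5}$$

for some $\Gamma'\subseteq[K]$. The set $\Gamma'$ is nonempty because the left side is nonzero.

Take the configuration formed by the groups that meet $\Sigma$. By F2 it protects every $i\in Q\setminus X$, so its exceptional set has size at most $6t$. If a group protects $i\in Y$ with common zero $z$, then (5) shows that $F_{\Gamma'}$ vanishes on $S\cap\{\xi_i=z-\xi_i(\delta)\}$. This gives $\xi_i(\delta)\in\mathcal D_i$. Hence all of $Y'$ is exceptional, which proves the claim.

**5. Counting.**

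Choose $Y$ uniformly among the $2t$-subsets of $Q$. A fixed set of size at most $6t$ contains $t$ or more elements of $Y$ with probability at most

$$\binom{2t}{t}\Big(\frac{6t}{|Q|}\Big)^t<4^t\,8^{-t}=2^{-t}.$$

There are at most $2^t$ exceptional sets, so some $Y$ violates the claim. This contradiction proves (b). □

### B.4 Theorem 3

*Proof.* **1. The lattice and its symmetry.**

Choose positive integers $a_1,\dots,a_n$ with sum $2K$ and $\gcd(a_1,K)=1$. One choice is $(1,\dots,1,2K-n+1)$. Put

$$v=a/K,\qquad H=\mathrm{Id}-v\mathbf 1^\top,\qquad\Lambda=\bigsqcup_{k=1}^K(\mathbb Z^n+kv),\qquad q(y)=\sum_iy_i^2/v_i.$$

Since $\mathbf 1^\top v=2$, we have $H^2=\mathrm{Id}$. With $\sigma=\mathbf 1^\top y$,

$$q(Hy)=q(y-\sigma v)=q(y)-2\sigma^2+2\sigma^2=q(y).$$

For $y\in\Lambda$ the number $\sigma$ is an integer, so $H\Lambda=\Lambda$.

Each column $e_i-v$ of $H$ has at least two nonzero entries. This is clear for $n\ge3$. For $n=2$ it follows from $v_1\ne1$ and $v_2=2-v_1$. Hence $H$ mixes every factor.

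**2. The prior.**

Draw $\mathbf y\in\Lambda$ with probability proportional to $e^{-q(\mathbf y)/2}$. Let $\mathbf u$ be $\mathbf y$ plus independent $\mathcal N(0,\operatorname{diag}v)$ noise. Both summands have $H$-invariant laws, which proves (b).

Given the coset $k$, the coordinates of $\mathbf u$ are independent. Completing the square gives

$$p_{ki}(t)\propto e^{-t^2/(4v_i)}\,\vartheta_i(t/2-kv_i),\qquad\vartheta_i(z)=\sum_{m\in\mathbb Z}e^{-(z-m)^2/v_i}.$$

By Poisson summation and Jacobi's triple product, the zeros of the entire function $\vartheta_i$ are exactly $\frac12+\mathbb Z+\mathrm i\pi v_i(\mathbb Z+\frac12)$. So $p_{ki}$ is entire, is positive on $\mathbb R$, and has complex zeros. It is therefore non-Gaussian, which proves (a).

**3. Sufficient variability.**

For $K=2n+1$, take $a=(2,8,4,\dots,4)$. Its entries sum to $2K$ and are coprime to $K$. For each $i$, the zero sets of $p_{1i},\dots,p_{Ki}$ are then disjoint. Looking at poles shows that the linear map $c\mapsto g_{i,c}:=\sum_kc_k(\log p_{ki})'$ is injective on $\mathbb R^K$.

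Start with $W_0=\{c:\sum_kc_k=0\}$, of dimension $2n$. Two linearly independent analytic functions have a nonzero Wronskian. For $i=1,\dots,n$, we can therefore choose a real $u_i$ such that

$$W_i=\{c\in W_{i-1}:g_{i,c}(u_i)=g_{i,c}'(u_i)=0\}$$

has codimension two in $W_{i-1}$. Then $W_n=0$, which says that the vectors $V_k-V_1$ are linearly independent at this point. Their determinant is analytic in $\mathbf u$, so it is nonzero almost everywhere. □
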